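\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\Tour}{\ensuremath{\mathcal{T}}}
\newcommand{\A}{\ensuremath{\mathcal{A}}}
\newcommand{\B}{\ensuremath{\mathcal{B}}}
\newcommand{\F}{\ensuremath{\mathcal{F}}}
\newcommand{\vv}[1]{\mathit{#1}}
\newcommand{\act}[1]{\textsf{#1}}
\newcommand{\IF}{\textbf{if} }
\newcommand{\THEN}{\textbf{then} }

\begin{document}

\title{The Memory Cost of Unfairness for Deterministic Silent Algorithms
  in Rooted and Anonymous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Memory Cost of Unfairness}
\institute{}
\maketitle

\begin{abstract}
We study how much memory it takes to free a deterministic silent
self-stabilizing algorithm from its fairness assumption. We work in the
atomic-state model, with nodes able to recognize a pointer aimed at them.
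In rooted networks with $n$ nodes, $m$ edges and maximum degree $\Delta$,
every algorithm that is silent under a weakly fair daemon can be made silent
under the distributed unfair daemon with $O(\log\Delta)$ more bits per node
and no global knowledge. A bound of $R$ rounds becomes a bound of
$O(n^2m^2+Rm)$ moves. If time is not restricted, the memory needed to solve
a problem silently in these networks is the size of its local certificates,
up to an additive $O(\log\Delta)$. Neither statement survives the removal of
the root. On a family of anonymous networks of maximum degree 3, silent
2-coloring takes $O(1)$ bits under the weakly fair daemon and
$\Theta(\log N)$ bits under the unfair one, where $N$ is a known bound on
$n$. Up to a constant factor, no problem has a larger gap between the two
distributed daemons.
\end{abstract}

\section{Introduction}

A self-stabilizing algorithm \cite{Dij74} recovers from any initial
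configuration. It is \emph{silent} \cite{DGS99} if it then stops moving. Its
correctness is always relative to a daemon, the adversary that schedules the
nodes. A weakly fair daemon cannot ignore forever a node that remains ready
to move, so convergence can be proved round by round. An unfair daemon can,
and the proof must then account for every single move.

The second task can be much harder than the first. The BFS algorithm of
Dolev \emph{et al.} \cite{DIM93} converges in a number of rounds linear in
the diameter, but no function of the network bounds its number of moves
\cite{DJ16}. After its weakly fair analysis had been certified in Coq
\cite{ACD23}, Altisen and Bozga \cite{AB25} needed a new potential function
and about five thousand further lines to cover the unfair daemon. Their
argument is specific to that algorithm. We ask the general question behind
it: can fairness always be removed from a silent algorithm, as in their
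result, without knowledge of the network and without adding memory that
grows with its size? The answer is yes if there is a root, and no in
anonymous networks.

\paragraph{Related Work}
Daemons and the transformations between them are surveyed in \cite{DT11}.
Cross-over composition \cite{BGJ01} enforces fairness with an auxiliary
algorithm that runs forever, so it gives up silence. Kosowski and Kuszner
\cite{KK06} and Datta \emph{et al.} \cite{DDHLR13} give transformers that
keep silence and bound the number of moves. Devismes, Ilcinkas, Johnen and
Mazoit \cite{DIJM23a,DIJM23b} simulate synchronous algorithms under the
unfair daemon, efficiently in both rounds and moves. Their unison uses a
number of bits logarithmic in a known bound on the diameter. To our
knowledge, all earlier transformers that keep silence use counters whose
range grows with the network.

Silent algorithms are closely related to proof-labeling schemes
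\cite{KKP10}. In identified networks, Blin, Fraigniaud and Patt-Shamir
\cite{BFP14} turn $\ell$-bit certificates into a silent algorithm with
$O(\ell+\log n)$ bits, by exhaustive search. A construction that rests on a
silent spanning tree cannot avoid the term $\log n$, by the lower bound of
Dolev, Gouda and Schneider \cite{DGS99}.

Without silence, $O(\log\Delta)$ bits suffice for spanning trees and token
circulation in rooted networks \cite{IL94,Joh97,DJPV00}. Datta, Devismes,
Johnen and Larmore \cite{DDJL19} prove such an algorithm under the unfair
daemon and bound its rounds. We know of no polynomial bound on moves at this
memory size. In synchronous networks, constant memory suffices \cite{BPT25}.
Memory lower bounds for token circulation and leader election on anonymous
rings, which exploit unfair schedules, appear in \cite{BGJ99}.

\paragraph{Contributions}
All our results concern deterministic algorithms in the model of
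Section~\ref{sec:model}, where a node can tell whether a neighbor points to
it.
\begin{itemize}
\item In rooted networks, fairness can be removed from every silent
  algorithm with $O(\log\Delta)$ additional bits, without identifiers or
  global knowledge. An algorithm that takes $R$ rounds yields one that takes
  $O(n^2m^2+Rm)$ moves (Theorem~\ref{thm:rooted}). The round complexity is
  not preserved.
\item In rooted networks, $\ell$-bit local certificates yield a silent
  algorithm with $\ell+O(\log\Delta)$ bits under the unfair daemon, possibly
  with exponentially many moves (Theorem~\ref{thm:cert}). For bounded
  degree, this determines the silent space complexity of every problem up to
  an additive constant.
\item In anonymous networks of size at most a known $N$, removing fairness
  from the distributed daemon costs $\Theta(\log N)$ bits in the worst case
  (Theorems~\ref{thm:gap} and~\ref{thm:anon}). The lower bound holds for
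  2-coloring on a purpose-built family of networks of maximum degree 3, even
  if silence is given up. The logarithmic memory of unison-based
  transformers is thus unavoidable there.
\end{itemize}
The main tool is a token circulation for rooted networks that uses
$O(\log\Delta)$ bits and stabilizes in $O(n^2m^2)$ moves under the unfair
daemon (Proposition~\ref{prop:tour}). Our proofs have not been mechanized.

\paragraph{Organization}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:algo} describes
the token circulation. Section~\ref{sec:overview} states its properties and
derives the two theorems on rooted networks. Section~\ref{sec:potential}
proves these properties with a potential function. Section~\ref{sec:anon}
treats anonymous networks, and Section~\ref{sec:conclusion} lists open
questions.

\section{The Atomic-State Model}
\label{sec:model}

A \emph{network} is a connected simple graph with node set $V$, $n\ge2$
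nodes, $m$ edges, maximum degree $\Delta$ and diameter $D$. A node $p$
numbers its channels from $1$ to its degree $\delta_p$, and $p[i]$ is the
neighbor behind channel $i$. We identify a channel with this neighbor. Each
node has a \emph{state}, formed by its variables, and \emph{constants},
namely its degree and any inputs of the problem. In a \emph{rooted} network,
a constant flag singles out one node $r$. An \emph{anonymous} network has
neither this flag nor identifiers.

The \emph{view} of $p$ consists of its state and constants and, for each
channel, the state and constants of the neighbor and the number of the
channel at the other end. The last item lets $p$ test whether a pointer of a
neighbor designates $p$. Algorithms are deterministic: the view decides
whether $p$ is \emph{enabled} and, if so, which state it takes when it
\emph{moves}. In a \emph{step}, a non-empty set of enabled nodes move
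simultaneously. A configuration without enabled nodes is \emph{terminal}. An
\emph{execution} is a maximal sequence of steps from an arbitrary
configuration.

The \emph{distributed unfair} daemon allows all executions. A \emph{central}
daemon allows only one move per step. A \emph{weakly fair} daemon forbids
infinite executions in which, from some point on, a node is always enabled
and never moves. The first \emph{round} of an execution is its shortest
prefix in which every initially enabled node has moved or become disabled.
Later rounds are defined in the same way on the remaining suffix.

A \emph{problem} specifies, for each network of some class, the correct
assignments of outputs to nodes. Outputs are read from states. An algorithm
is \emph{silent} for the problem under a daemon if all allowed executions
are finite and all terminal configurations are correct.

We will often simulate an algorithm $\A$ by \emph{offering} moves: a node
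that is offered a move executes its action of $\A$ if it is enabled in $\A$.
If every node gets infinitely many offers, then the steps of $\A$ that take
place form a weakly fair execution. Indeed, a node that stayed enabled would
move at its next offer, which gives both maximality and fairness.

\section{A Token Circulation Algorithm}
\label{sec:algo}

Algorithm $\Tour$ (Algorithm~\ref{alg}) runs on rooted networks. It has two
parameters. The predicate $\vv{Go}$, on the state of the root, allows a new
traversal to start. The procedure $\vv{Visit}$ is executed by a node $p$ when
a traversal reaches it. It may write $p.\vv{msg}.\vv{data}$ and variables
of $p$ that do not belong to $\Tour$. The field $\vv{data}$ ranges over a
fixed finite set, so $\Tour$ uses $4\log_2\delta_p+O(1)$ bits at $p$.

\begin{algorithm}[t]
\small
\textbf{Variables:}

\begin{tabular}{l}
$\vv{par}$: a channel (by convention $r.\vv{par}=\bot$); \quad
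$\vv{ans}$: a channel or $\bot$\\
$\vv{pc}\in\{0,\dots,2\delta_p+1\}$; \quad
$\vv{cnt}\in\{0,\dots,\delta_p+1\}$; \quad
at the root, $\vv{ph}\in\{1,2\}$\\
$\vv{msg},\vv{ret}$: records with fields $\vv{coin}\in\{0,1\}$,
$\vv{phase}\in\{1,2\}$ and $\vv{data}$
\end{tabular}

\smallskip
\textbf{Predicates:}

\begin{tabular}{l}
$\vv{calls}(q,p)$: $q.\vv{pc}=2i$, where $i$ is such that $q[i]=p$\\
$\vv{asks}(q,p)$: $\vv{calls}(q,p)$ and $p.\vv{ans}\ne q$
  \quad (false if $q=\bot$)\\
$\vv{buys}(q,p)$: $p\ne r$, $p.\vv{cnt}=\delta_p+1$ and
  $q.\vv{msg}.\vv{coin}=1$
\end{tabular}

\smallskip
\textbf{Actions} (the first enabled one is executed, with the first suitable
neighbor $q$):

\begin{tabular}{lp{0.82\textwidth}}
\act{Start}: & \IF $p=r$, $\vv{pc}=0$ and $\vv{Go}$ \THEN
  $\vv{pc}:=1$; $\vv{ph}:=3-\vv{ph}$;\newline
  \hspace*{1em}$\vv{msg}.\vv{phase}:=\vv{ph}$;
  $\vv{msg}.\vv{coin}:=\vv{ph}-1$; $\vv{Visit}$\\
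\act{Enter}: & \IF $\vv{pc}=0$ and $\vv{asks}(\vv{par},p)$ \THEN\newline
  \hspace*{1em}$\vv{pc}:=1$; $\vv{cnt}:=0$;
  $\vv{msg}:=\vv{par}.\vv{msg}$; $\vv{Visit}$\\
\act{Call}: & \IF $\vv{pc}=2i-1$, $q=p[i]$, $q.\vv{ans}\ne p$ and
  ($q.\vv{par}\ne p$ or $q.\vv{pc}=0$)\newline
  \hspace*{1em}\THEN $\vv{pc}:=2i$\\
\act{Next}: & \IF $\vv{calls}(p,q)$ and $q.\vv{ans}=p$ \THEN
  $\vv{msg}:=q.\vv{ret}$; $\vv{pc}:=\vv{pc}+1$\\
\act{Leave}: & \IF $\vv{pc}=2\delta_p+1$ and $\vv{ans}=\bot$ \THEN
  $\vv{pc}:=0$;\newline
  \hspace*{1em}if $\vv{asks}(\vv{par},p)$:
  $\{\vv{ans}:=\vv{par}$; $\vv{ret}:=\vv{msg}\}$\\
\act{Release}: & \IF $\vv{ans}=q$ and $\neg\vv{calls}(q,p)$ \THEN
  $\vv{ans}:=\bot$\\
\act{Reply}: & \IF $\vv{ans}=\bot$, $q\ne\vv{par}$, $\vv{asks}(q,p)$ and
  $\neg\vv{buys}(q,p)$ \THEN\newline
  \hspace*{1em}$\vv{ans}:=q$; $\vv{ret}:=q.\vv{msg}$;\newline
  \hspace*{1em}if $\vv{cnt}<\delta_p$: $\vv{cnt}:=\vv{cnt}+1$\newline
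  \hspace*{1em}else if $p\ne r$ and $\vv{ret}.\vv{coin}=1$:
  $\{\vv{cnt}:=\delta_p+1$; $\vv{ret}.\vv{coin}:=0\}$\\
\act{Switch}: & \IF $\vv{ans}=\bot$, $q\ne\vv{par}$, $\vv{asks}(q,p)$ and
  $\vv{buys}(q,p)$ \THEN\newline
  \hspace*{1em}if $\vv{asks}(\vv{par},p)$:
  $\{\vv{ans}:=\vv{par}$; $\vv{ret}.\vv{coin}:=0\}$;\newline
  \hspace*{1em}$\vv{par}:=q$; $\vv{cnt}:=0$;\newline
  \hspace*{1em}if $\vv{pc}=0$:
  $\{\vv{pc}:=2\delta_p+1$; $\vv{msg}.\vv{coin}:=0\}$
\end{tabular}
\caption{Algorithm $\Tour$ at node $p$. Unqualified variables are those of
  $p$.}
\label{alg}
\end{algorithm}

A node is \emph{idle} if $\vv{pc}=0$ and \emph{busy} otherwise. The words
parent, child, ancestor and descendant refer to the $\vv{par}$ pointers,
which may initially contain cycles. A \emph{tour} lasts from a \act{Start}
to the next \act{Leave} of the root. Tours alternate between phases 1 and 2.
A busy node calls each of its neighbors in turn. A child answers after making
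its own calls, whereas any other neighbor answers at once, even if it is
busy. Hence a cycle of pointers cannot block the root.

The variable $\vv{cnt}$ counts replies since the last \act{Enter}. In normal
operation it stays below $\delta_p$, but it grows at a node that tours call
and never enter. Its last increment costs a \emph{coin}, and a second coin
makes the node take the caller as its parent. The root issues one coin every
other tour.

The reason for charging two coins is the following. A spurious coin may be
used to detach the subtree in which the genuine coin is traveling, and the
genuine coin then becomes spurious. With a price of two, we will see that
the number of coins drops even when this happens.

\section{Overview of the Proof for Rooted Networks}
\label{sec:overview}

Everything we need about $\Tour$ is in the next proposition, which is proved
in Section~\ref{sec:potential}. It allows $\Tour$ to run alongside other
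actions that do not write its variables.

\begin{proposition}\label{prop:tour}
For all $\vv{Go}$ and $\vv{Visit}$, on every rooted network and under the
distributed unfair daemon:
\begin{enumerate}[label=(\alph*)]
\item If no action of $\Tour$ is enabled, then the root is idle and
  $\vv{Go}$ is false.
\item An execution either has $O(n^2m^2)$ moves of $\Tour$ in all, or
  contains a \act{Start}, preceded by $O(n^2m^2)$ such moves, from which on
  the following holds.
  \begin{itemize}
  \item The pointers form a fixed spanning tree, and each tour visits every
    node once, in the preorder of this tree given by the channel numbers.
  \item A step contains at most one visit. Each visit receives the phase of
    its tour and hands its $\vv{data}$ to the next visit.
  \item A portion with $t$ \act{Start} moves has $O((t+n)m)$ moves of
    $\Tour$.
  \end{itemize}
\end{enumerate}
\end{proposition}

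An \emph{application} consists of additional variables, a predicate
$\vv{Bad}(p)$ and a procedure $\vv{Visit}$. The predicate depends only on the
view of $p$ restricted to the additional variables. The procedure may also
read the phase and data of $p.\vv{msg}$. Consider an endless sequence of ideal
tours, with alternating phases, that visit the nodes one at a time in a fixed
order beginning with $r$. The application \emph{converges} if, for every such
sequence and all initial values, its variables eventually stop changing and
no node is $\vv{Bad}$. It converges \emph{in $R$ tours} if this always holds
after $R$ tours.

We must stop the tours once the application has converged. A terminal
configuration cannot certify a spanning tree with $o(\log n)$ bits
\cite{DGS99}, so a $\vv{Bad}$ node cannot rely on the pointers to alert the
root. It floods an alarm instead. The difficulty is to cancel this flood
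without letting the alarm and its cancellation chase each other forever. A
similar wake-up pattern is used in \cite{FJR26}, with timers that depend on
the diameter. Here two tours and three states suffice.

\begin{lemma}\label{lem:sleep}
For every converging application, there is an algorithm with
$O(\log\Delta)$ more bits per node, all of whose executions are finite and
end with no $\vv{Bad}$ node. If the application converges in $R$ tours, they
have $O(n^2m^2+Rm)$ moves.
\end{lemma}

\begin{proof}
Run $\Tour$ with the application, and give each node a mode: \emph{awake},
\emph{drowsy} or \emph{asleep}. A visit of phase 1 makes the node awake and a
visit of phase 2 makes it drowsy. The root falls asleep when it executes
\act{Leave} with $\vv{ph}=2$, and $\vv{Go}$ means that the root is not
asleep. Add two actions, of lower priority than those of $\Tour$:
\begin{itemize}
\item \act{Wake}: an asleep node that is $\vv{Bad}$ or has an awake neighbor
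  becomes awake.
\item \act{Sleep}: a drowsy node that has an asleep neighbor falls asleep.
\end{itemize}

In a terminal configuration the root is asleep, by
Proposition~\ref{prop:tour}(a). A neighbor of an asleep node is neither awake
nor drowsy, as \act{Wake} and \act{Sleep} are disabled. By connectivity all
nodes are asleep, and so none is $\vv{Bad}$.

Now take an execution that contains the \act{Start} of
Proposition~\ref{prop:tour}(b). From there on the tours are ideal. If they go
on long enough, that is, for $R$ tours when $R$ is given, no node is ever
$\vv{Bad}$ again. Consider the next tour of phase 1 and its successor, if
they take place. A node visited by the first stays awake until it is visited
by the second. So all nodes are awake at the end of the first. During the
second no node is asleep, hence all nodes become drowsy and remain so until
the root falls asleep. At that point no node is awake or $\vv{Bad}$, and all
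are idle. Therefore \act{Wake}, \act{Start} and \act{Enter} are disabled
forever.

The number of ideal tours is thus finite, and at most $R+3$. By
Proposition~\ref{prop:tour}(b), every execution has finitely many moves of
$\Tour$, and at most $O(n^2m^2+Rm)$. Finally, a node executes at most one
\act{Sleep} and one \act{Wake} in any period in which it makes no move of
$\Tour$. \qed
\end{proof}

\begin{theorem}\label{thm:rooted}
Let $\A$ be silent for a problem on rooted networks under the central (or
the distributed) weakly fair daemon. Then some algorithm with
$O(\log\Delta)$ more bits per node, and no further knowledge of the network,
is silent for this problem under the distributed unfair daemon. If $\A$
terminates within $R$ rounds, the new algorithm terminates within
$O(n^2m^2+Rm)$ moves.
\end{theorem}

\begin{proof}
Let $\vv{Bad}(p)$ mean that $p$ is enabled in $\A$, and let $\vv{Visit}$
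offer $p$ a move of $\A$. Ideal tours produce a central weakly fair execution
of $\A$, so the application converges. In each tour, every node moves or is
found disabled. By induction, round $i$ therefore ends no later than tour
$i$. Apply Lemma~\ref{lem:sleep}. \qed
\end{proof}

For instance, the algorithm of Dolev \emph{et al.} has $R=O(D)$
\cite{DJ16,ACD23}. Its transformed version makes $O(n^2m^2)$ moves, however
large the initial distance values are.

A problem has \emph{$\ell$-bit local certificates} if there is a test on
views, the states being $\ell$-bit labels from which the outputs are read,
with two properties. Every network of the class has a labeling that passes
the test at all nodes, and every such labeling is correct. We can now run the
exhaustive search of \cite{BFP14} without a certified tree.

\begin{theorem}\label{thm:cert}
If a problem on rooted networks has $\ell$-bit local certificates, then it
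has a silent algorithm under the distributed unfair daemon with
$\ell+O(\log\Delta)$ bits per node and $O(n^2m^2+2^{n\ell}m)$ moves.
Conversely, a silent $\ell$-bit algorithm under any daemon of
Section~\ref{sec:model} gives $\ell$-bit local certificates.
\end{theorem}

\begin{proof}
Let $\vv{Bad}(p)$ mean that the test fails at $p$, and let $\vv{data}$ be a
bit $b$. In phase 1, the root first clears $b$, and every visited $\vv{Bad}$
node sets it. In phase 2, a node that receives $b=1$ increments its label
modulo $2^\ell$, and clears $b$ unless the new label is 0. A tour of phase 1
and its successor leave an accepted labeling unchanged. They add one, modulo
$2^{n\ell}$, to any other labeling read as an $n$-digit number. So the
application converges in $2^{n\ell+1}$ tours, and Lemma~\ref{lem:sleep}
applies. The converse is standard: test that the node is disabled. \qed
\end{proof}

\section{A Decreasing Potential Function for Algorithm $\Tour$}
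\label{sec:potential}

We prove Proposition~\ref{prop:tour} in three stages. We bound the activity
that is possible while pointers stay fixed. We then use the number of coins
as a potential, which limits how often the tree of the root can be damaged.
Last, we show that this tree grows in the meantime.

\subsection{Bounds for Fixed Pointers}

The \emph{control variables} are all the variables of $\Tour$ except the
fields $\vv{phase}$ and $\vv{data}$. Their evolution does not depend on
$\vv{Visit}$. For the analysis we let a node execute any of its enabled
actions, with any suitable $q$, and we drop $\vv{Go}$ from the guard of
\act{Start}. This only adds behaviors. Three facts can be read off the code.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item While $q$ asks $p$, no move of $q$ changes $q.\vv{pc}$ or
  $q.\vv{msg}$.
\item While $q$ calls $p$ and $p.\vv{ans}=q$, no move of $p$ changes
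  $p.\vv{ans}$ or $p.\vv{ret}$.
\item A node begins to call a neighbor only by executing \act{Call}.
\end{enumerate}

\begin{lemma}\label{lem:serial}
The moves of any step can be executed one at a time, with the same effect on
the control variables.
\end{lemma}

\begin{proof}
Put the \act{Call} moves last. Consider another move, by $p$. If a neighbor
asks $p$ before the step, it still does, with the same message, when the
turn of $p$ comes (F1). If it does not ask $p$, or does not call $p$, this
too remains true (F3). The answer read by \act{Next} is unchanged (F2). So
the move is still enabled and has the same effect.

Consider now a \act{Call} from $p$ to $q$. As $p$ does not yet ask $q$, the
move of $q$ cannot set $q.\vv{ans}$ or $q.\vv{par}$ to $p$. If
$q.\vv{par}=p$, it can make $q$ busy only by a \act{Switch}, after which
$q.\vv{par}\ne p$. So the \act{Call} stays enabled. \qed
\end{proof}

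From now on, moves occur one at a time. A node answers its parent only by
\act{Leave} or \act{Switch}. Together with (F1), (F2) and the guard of
\act{Call}, this gives two more facts, valid as long as $p$ does not switch.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,start=4]
\item From an \act{Enter} of $p$ to its next \act{Leave}, the parent asks
  $p$. This \act{Leave} answers the parent, so one call causes at most one
  \act{Enter}.
\item When the parent executes \act{Call} towards $p$, the node $p$ is idle.
  It executes \act{Enter} and then \act{Leave} before the parent executes
  \act{Next}.
\end{enumerate}

Let $T$ be the set formed by $r$ and its descendants. The other nodes are
\emph{outsiders}. No pointer joins $T$ to an outsider, in either direction. A
\act{Switch} \emph{touches} $T$ if the switching node or its new parent is in
$T$. Other moves change neither $T$ nor its pointers.

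\begin{lemma}\label{lem:tour}
Consider a tour during which no \act{Switch} touches $T$.
\begin{enumerate}[label=(\roman*)]
\item If the tour ends, every node of $T\setminus\{r\}$ has executed
  \act{Enter} during it, and all nodes of $T$ are then idle.
\item If all nodes of $T$ were idle just before the tour, we call it
  \emph{clean}. A clean tour is a sequential depth-first traversal of $T$
  that carries one message. Each node is visited once and calls each neighbor
  once. The order of these visits, calls and answers depends only on the
  pointers of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show by induction on the height of $p\in T$ that, between a visit of
$p$ in the tour and its next \act{Leave}, all its proper descendants execute
\act{Enter}, and that they are idle at this \act{Leave}. In between, $p$
executes \act{Call} once towards each child $c$. By (F5), $c$ then enters and
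leaves. By induction, the whole subtree of $c$ has entered and is idle when
$c$ leaves. It stays idle until $p$ calls $c$ again, because a node enters
only when its parent asks it.

(ii) By (F4), the busy nodes of $T$ always form a path from $r$ in which each
node asks the next. Only the last one can advance its $\vv{pc}$, and it calls
its neighbors in order. A child copies the message, runs its own traversal
and returns the resulting message. Any other neighbor returns the message
unchanged, except possibly for the coin. \qed
\end{proof}

\begin{lemma}\label{lem:count}
Consider a portion of an execution with $t$ \act{Start} moves.
\begin{enumerate}[label=(\roman*)]
\item If neither $p$ nor any of its ancestors switches, then $p$ is visited
  fewer than $t+n$ times, and fewer than $n$ times if it is an outsider.
\item If no node switches, the portion has $O((t+n)m)$ moves.
\end{enumerate}
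\end{lemma}

\begin{proof}
(i) Let $E(u)$ be the number of visits of $u$. A node $u$ that does not
switch has at most $E(u)+1$ busy periods, and calls a given child at most once
in each. By (F4), $E(u)\le E(u.\vv{par})+1$ when $u\neq r$ is $p$ or one of
its ancestors. Since $E(r)=t$, this settles the case $p\in T$.

If $p$ is an outsider, its ancestors include a cycle $C$. It suffices to find
$z\in C$ with $E(z)=0$. Suppose that all nodes of $C$ enter, and let $z$ be
the one whose first \act{Enter} comes last. Just before this move, $z$ is
idle and its parent is busy. Every other node of $C$ has already entered, so
by (F4) it can be busy only if its parent is busy. Following the pointers
around $C$ from $z.\vv{par}$, we find that $z$ is busy, a contradiction.

(ii) A node $p$ has at most $t+n$ busy periods. Each accounts for at most
$2\delta_p+2$ moves that change $p.\vv{pc}$, and for at most $\delta_p$
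calls. A call receives at most one \act{Reply}, by (F2). Between two
\act{Release} moves, a node executes \act{Reply} or \act{Leave}. Summing over
$p$ gives the bound. \qed
\end{proof}

\subsection{Regular and Irregular Epochs}

Messages are copied, so we must say which copies count. A busy node is a
\emph{head} unless it asks a busy child. The \emph{current message} of a head
$q$ is $p.\vv{ret}$ if $q$ calls $p$ and $p.\vv{ans}=q$, and $q.\vv{msg}$
otherwise. A head \emph{holds a coin} if its current message has
$\vv{coin}=1$. Our potential $\Phi$ is the number of such heads. Thus
$0\le\Phi\le n$. The next lemma lets us follow individual coins.

\begin{lemma}\label{lem:coins}
A move of $p$ affects coins only as follows.
\begin{enumerate}[label=(\roman*)]
\item A \act{Start} of phase 2 creates a coin at the root.
\item \act{Enter} passes the coin of the parent, if any, to $p$.
\item \act{Leave} passes the coin of $p$, if any, to the parent if the parent
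  asks $p$, and destroys it otherwise.
\item A \act{Reply} that raises $p.\vv{cnt}$ to $\delta_p+1$ removes the coin
  of the caller.
\item \act{Switch} removes the coin of the new parent, and may destroy that
  of the old one.
\end{enumerate}
In (iv) and (v) the caller does hold a coin, and we say that it is
\emph{spent}.
\end{lemma}

\begin{proof}
\act{Call}, \act{Next} and \act{Release} preserve the heads and their current
messages. For \act{Call} this is ensured by the guard. \act{Start} makes the
root a head. In \act{Enter}, the parent ceases to be a head and $p$ becomes
one, with the same coin bit. \act{Leave} does the opposite if the parent asks
$p$, and otherwise only removes the head $p$. In \act{Reply}, the caller is a
head before and after the move, and its coin bit changes only in case (iv).

In \act{Switch}, the new parent was a head with a coin, and now asks a busy
child. If the old parent was asking $p$, it is now a head without a coin.
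Otherwise it was not calling $p$, since $p.\vv{ans}=\bot$, and it is
unaffected. If $p$ was idle, it becomes a head without a coin. If it was
busy, its status and current message are unchanged. \qed
\end{proof}

Cut the execution after each \act{Leave} of the root with $\vv{ph}=2$. Every
piece but the first is an \emph{epoch}. An epoch contains a tour of phase 1
and ends with a tour of phase 2, except that the last epoch may be
unfinished. The coins present at its beginning are \emph{old}, and the coin
created by its second \act{Start} is \emph{fresh}. The epoch is
\emph{regular} if no old coin is spent in it.

\begin{lemma}\label{lem:epoch}~
\begin{enumerate}[label=(\roman*)]
\item A regular epoch contains at most one \act{Switch}. This move gives an
  outsider a parent in $T$.
\item If $j$ old coins are spent in a finished epoch, then $\Phi$ decreases
  by at least $j/2$ from its beginning to its end.
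\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the first move of the epoch that spends a coin is a \act{Switch}
of some node $p$, and that it occurs during the second tour. Until then the
pointers are fixed. By Lemma~\ref{lem:tour}(i), every node of
$T\setminus\{r\}$ has reset its counter during the first tour. Raising a
counter to its maximum would have cost a coin, so $p$ is an outsider. By the
same lemma, no node of $T$ held a coin at the end of the first tour. Coins
travel only along pointers, so the new parent of $p$ is an outsider if the
coin is old, and belongs to $T$ if it is fresh.

In a regular epoch only the fresh coin can be spent, and (i) follows.

For (ii), only one coin is created, so $\Phi$ decreases by at least $j-1$.
This suffices if $j\ge2$. For $j\le1$ we show that the fresh coin is gone at
the end of the epoch, so that $\Phi$ decreases by at least $j$. This is clear
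if it is spent. Otherwise at most one coin is spent in the epoch, and it is
old. By the first paragraph, no \act{Switch} touches $T$ during the second
tour. The fresh coin therefore cannot leave $T$. By Lemma~\ref{lem:tour}(i),
all nodes of $T$ are idle at the end of this tour, and none holds it. \qed
\end{proof}

\subsection{Growth of the Tree and Proof of Proposition~\ref{prop:tour}}

\begin{lemma}\label{lem:growth}
In a run of consecutive regular epochs, there are fewer than $n$
\act{Switch} moves, and $O(nm)$ epochs begin with $T\ne V$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:epoch}(i), each \act{Switch} of the run strictly enlarges
$T$, which gives the first claim. A node $p$ joins $T$ as soon as it or one of
its ancestors switches. So Lemma~\ref{lem:count}(i) applies to the whole part
of the run in which $p$ is an outsider. In that part, $p$ enters fewer than
$n$ times. Hence it receives at most $n\delta_p$ replies, and its counter is
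incremented at most $n(\delta_p+1)$ times. Both bounds sum to $O(nm)$ over
all nodes.

Call an epoch of the run \emph{calm} if it is finished and not the first,
neither it nor its predecessor contains a \act{Switch}, and no outsider
receives a \act{Reply} in it. All but $O(nm)$ epochs of the run are calm. It
remains to show that a calm epoch with $T\ne V$ increments the counter of an
outsider.

By Lemma~\ref{lem:tour}, both of its tours are clean and follow the same
order. Let $p\in T\setminus\{r\}$. Between its two visits, $p$ replies at
most once to each neighbor other than its parent. The same is true from its
second visit to the end of the epoch. So $p.\vv{cnt}<\delta_p$ throughout the
second tour, and no node of $T$ takes the fresh coin. If an outsider takes
it, its counter is incremented. Otherwise the coin accompanies the whole
second tour. By connectivity, some node of $T$ then calls an outsider $v$
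while holding it. Since $v$ neither switches nor takes the coin, we have
$v.\vv{cnt}<\delta_v$, and its \act{Reply} increments the counter. \qed
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:tour}}

\begin{proof}
(a) Suppose that no action is enabled. Then $p.\vv{ans}=\bot$ for all $p$,
since $p.\vv{ans}=q$ enables \act{Next} at $q$ or \act{Release} at $p$. If
the root is busy, take a deepest busy node $p$ of $T$. Its children are idle.
If $p.\vv{pc}$ is odd, \act{Call} or \act{Leave} is enabled at $p$. If it is
even, $p$ asks a neighbor, at which \act{Enter}, \act{Reply} or \act{Switch}
is enabled. So the root is idle, and $\vv{Go}$ is false because \act{Start}
is disabled.

(b) Serialize the execution by Lemma~\ref{lem:serial}. Let $P$ be its prefix
up to the end of the first finished regular epoch that begins with $T=V$, or
the whole execution if there is no such epoch.

By Lemma~\ref{lem:epoch}(ii), at most $2n$ old coins are spent in finished
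epochs. So $O(n)$ of these epochs are irregular, and they contain $O(n)$
\act{Switch} moves in total. The first piece and an unfinished epoch each
involve at most $n+1$ coins, hence at most $n+1$ \act{Switch} moves. The
regular epochs form $O(n)$ runs. By Lemma~\ref{lem:growth}, $P$ thus contains
$O(n^2)$ \act{Switch} moves and $O(n^2m)$ \act{Start} moves. Applying
Lemma~\ref{lem:count}(ii) to the portions delimited by the \act{Switch} moves
bounds the length of $P$ by
\[
  O\bigl((n^2m+n^2\cdot n)\,m\bigr)=O(n^2m^2).
\]

Suppose that the execution continues after $P$. The last epoch of $P$ has no
\act{Switch}, by Lemma~\ref{lem:epoch}(i). At its end $T=V$ and all nodes are
idle, so $\Phi=0$. By induction, every later epoch is regular and has no
\act{Switch}, and every later tour is clean. Only $O(nm)$ moves occur after
$P$ and before the next \act{Start}, if there is one. The listed properties
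hold from this \act{Start} on, by Lemmas~\ref{lem:tour}(ii)
and~\ref{lem:count}(ii). In particular, at most one visit is enabled in any
configuration after $P$, so the visits also occur one per step in the
original execution. \qed
\end{proof}

\section{Anonymous Networks}
\label{sec:anon}

We now hide the root behind a property that constant memory can compute, but
whose absence it cannot certify. A \emph{tail} of length $L\ge1$ is a path
$t_1,\dots,t_L$ in which $t_L$ has degree 1, the other nodes have degree 2,
and $t_1$ is adjacent to a node of degree 3. This node \emph{carries} the
tail. A \emph{fork} is a node that carries exactly two tails. It is
\emph{lopsided} if their lengths differ.

Let $\F$ be the class of anonymous bipartite networks of maximum degree 3 in
which every node of degree less than 3 lies on a tail carried by a fork, and
exactly one fork is lopsided.

\begin{theorem}\label{thm:gap}
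Consider proper 2-coloring on the class $\F$.
\begin{enumerate}[label=(\alph*)]
\item Some algorithm with $O(1)$ states per node is silent for it under the
  distributed weakly fair daemon.
\item Consider an algorithm with at most $s$ states per node. Suppose that,
  on every network of $\F$ with at most $N$ nodes, each of its central
  executions has a non-empty suffix of properly colored configurations. Then
  $s>(N/48)^{1/4}$.
\end{enumerate}
\end{theorem}

\subsection{Constant Memory under a Weakly Fair Daemon}

Under weak fairness, silence can be obtained without a root. We use signals
that die out unless they are fed, an idea found in the power supply of Afek
and Bremler \cite{AB98} and in the decaying tokens of \cite{BPT25}.

\begin{lemma}\label{lem:signals}
Let $\B$ be an algorithm and $\vv{Bad}$ a predicate on its views. Suppose
that every distributed weakly fair execution of $\B$ has a non-empty suffix
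in which no node is $\vv{Bad}$. Then there is an algorithm with $O(\Delta)$
more bits per node whose distributed weakly fair executions are finite and
end with no $\vv{Bad}$ node.
\end{lemma}

\begin{proof}
For each ordered pair $(p,q)$ of neighbors, keep one bit at $p$ and one at
$q$. A \emph{signal} from $p$ to $q$ is pending if they differ. The node $p$
sends a signal, when none is pending, by flipping its bit, and $q$ takes a
pending signal by flipping its own. Each node also has a counter
$e\in\{0,\dots,\delta_p\}$.

A node $p$ is enabled if it is $\vv{Bad}$ or a signal to it is pending. When
it moves, it takes all the signals pending to it, say $j$ of them. If it is
$\vv{Bad}$ or $e+j>\delta_p$, it \emph{fires}: it sets $e:=0$, sends a signal
to each neighbor to which it has none pending, and is offered a move of $\B$.
Otherwise it sets $e:=e+j$. Terminal configurations have no $\vv{Bad}$ node.

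Suppose that $p$ fires infinitely often, and let $q$ be a neighbor. A signal
from $p$ to $q$ is pending just before or just after each firing. By weak
fairness, $q$ takes infinitely many signals, so it fires infinitely often. By
connectivity all nodes do. The simulated execution of $\B$ is then weakly
fair, and eventually no node is $\vv{Bad}$. From then on, consider the number
of pending signals plus the sum of the counters. Each firing decreases it,
and other moves preserve it. This is a contradiction. So there are finitely
many firings, and after the last one every move consumes a signal. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}(a)]
We build $\B$ from two layers. A node is enabled if it is enabled in some
layer, and it moves in every layer in which it is enabled.

In $\F$, forks and tail nodes recognize themselves from their degrees and
those of their neighbors. In the first layer, each fork runs $\Tour$ as the
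root of the path formed with its two tails. It skips its third channel, and
$\vv{Go}$ is always true. Each tail node has a mark bit. An \emph{erasing}
tour clears all marks. A \emph{marking} tour marks the first unmarked node of
each tail, and reports for each tail whether it found one. A constant-size
$\vv{data}$ field suffices for this, since the preorder finishes the first
tail, at a leaf, before it starts the second. When a marking tour fails on at
least one tail, the fork updates a flag, making it true if the tour failed on
exactly one, and starts an erasing tour. After any other tour it starts a
marking tour.

By weak fairness and Proposition~\ref{prop:tour}, each fork performs
infinitely many ideal tours. One of them is erasing, since successful marking
tours add marks. After it, the tails are marked at the same pace, so every
later update makes the flag true exactly if the lengths differ. Eventually
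the lopsided fork is the only flagged node, forever.

The second layer is the algorithm of Theorem~\ref{thm:cert} for 2-coloring
bipartite networks, with $\ell=1$. A node acts as the root exactly when it is
a flagged fork, and it keeps the variables of both roles. Once the flags are
stable, this layer runs on a rooted network and makes finitely many moves. By
weak fairness it reaches a terminal configuration, which is properly colored.
Apply Lemma~\ref{lem:signals}, with $\vv{Bad}(p)$ meaning that $p$ has a
neighbor of its own color. \qed
\end{proof}

\subsection{Logarithmic Memory under an Unfair Daemon}

The lower bound combines the covering argument of Angluin \cite{Ang80} with
cutting and pasting as in \cite{DGS99}. Unfairness is what links them: it
forces a symmetric part of the network to stop while it is still incorrect.

\begin{proof}[of Theorem~\ref{thm:gap}(b)]
Suppose that $N\ge48s^4$, and let $L=s^2+3$. A \emph{cell} consists of a
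triangle $a,b,c$ and a fork adjacent to $c$ with two tails of length $L$. For
$k\ge2$, join $k$ cells, indexed modulo $k$, by the edges $b_{i-1}a_i$.
Number the channels in the same way in all cells, with channel 1 of each tail
node leading towards its fork.

Let $H_k$ be the bipartite double cover of this graph. Each node $v$ gives two
\emph{twins} $v^0,v^1$, and each edge $uv$ gives the edges $u^0v^1$ and
$u^1v^0$, with the same channel numbers. Twins are not adjacent. The graph
$H_k$ is connected, because $a^0,b^1,c^0,a^1$ is a path in each cell. This
path has odd length, so a configuration in which $a^0$ and $a^1$ have the
same state is not properly colored. For $k\le2s^2$, the number of nodes is
$2k(2L+4)\le48s^4\le N$.

\emph{Stopping a symmetric part.} Take $k=s^2+1$, and remove the leaf of one
tail of $H_k$ in cell 0. The resulting network is in $\F$. Start from a
configuration in which twins have equal states, disregarding the tails of
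cell 0. The daemon leaves both copies of cell 0 inactive. Elsewhere, twins
have equal views. As long as some such pair is enabled, the daemon activates
one twin and then the other. Since they are not adjacent, they make the same
move, and symmetry is restored. If this went on forever, it would be a central
execution with infinitely many improperly colored configurations. So it stops
in a symmetric configuration $\gamma$ in which every node outside cell 0 is
disabled. We write $\gamma.v$ for the common state of $v^0$ and $v^1$.

\emph{Removing the inactive cell.} Among the $s^2+1$ pairs
$(\gamma.b_{i-1},\gamma.a_i)$ with $1\le i\le k$, two are equal, say for
$i<j$. Give the cells of $H_{2(j-i)}$ the states of cells $i,\dots,j-1$,
repeated twice. Each node then has the view of a node that is disabled in
$\gamma$. This configuration is terminal and symmetric.

\emph{Creating a lopsided fork.} Choose one tail $t_1,\dots,t_L$ of
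$H_{2(j-i)}$. For $1\le u\le L-2$, the nodes $t_u$ and $t_{u+1}$ have degree
2. Two of these $s^2+1$ ordered pairs carry the same states, say for $u<w$.
Delete $t_{u+1},\dots,t_w$, and join channel 2 of $t_u$ to channel 1 of
$t_{w+1}$. No remaining node has a different view. The new network is in
$\F$ and has at most $N$ nodes. Its configuration is terminal and improperly
colored, a contradiction. \qed
\end{proof}

Logarithmic memory is known to suffice, through unison
\cite{DDHLR13,DIJM23b}. For completeness we give a short proof in our model.
It uses only a reset mechanism of the kind found in \cite{BPV04}.

\begin{theorem}\label{thm:anon}
Let $\A$ be silent for a problem on anonymous networks under the distributed
weakly fair daemon, and let the nodes know a bound $B\ge D$. Then some
algorithm with $\lceil\log_2(2B+2)\rceil$ more bits per node is silent for
this problem under the distributed unfair daemon.
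\end{theorem}

\begin{proof}
Give each node a height $h\in\{0,\dots,K\}$, where $K=2B+1$, and three
actions. Each of them also offers the node a move of $\A$.
\begin{itemize}
\item \act{Up}: if the largest height $h'$ of a neighbor is at least $h+2$,
  set $h:=h'-1$.
\item \act{Down}: if $h>0$ and all neighbors have height $h-1$ or $h$, set
  $h:=h-1$.
\item \act{Jump}: if the node is enabled in $\A$, and it and its neighbors
  have height 0, set $h:=K$.
\end{itemize}
In a terminal configuration, adjacent heights differ by at most 1. A highest
node must then have height 0, and so no node is enabled in $\A$.

Suppose that $p$ jumps infinitely often. It then executes \act{Down}
infinitely often from each height in $[1,K]$. If a node does so from each
height in $[x,y]$, then each neighbor is infinitely often at height at least
$y-1$, and infinitely often at height at most $x$. This neighbor therefore
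does so from each height in $[x+1,y-1]$. The interval $[1+d,K-d]$ is non-empty
for all $d\le B$, so all nodes move infinitely often. The simulated execution
of $\A$ is then weakly fair, hence finite, and \act{Jump} is eventually
disabled. This contradiction shows that there are finitely many jumps.

An infinite execution would contain infinitely many \act{Down} moves, as
heights are bounded. Let $h$ be the largest height from which some node $p$
goes down infinitely often. Eventually there are no jumps, and a node above
$h$ stays above $h$. After that, $p$ can return to $h$ only by \act{Up}, next
to a neighbor of height $h+1$. This neighbor prevents $p$ from ever going down
from $h$ again, a contradiction. \qed
\end{proof}

With $B=N$, Theorems~\ref{thm:gap} and~\ref{thm:anon} show that silent
2-coloring on $\F$ takes $\Theta(\log N)$ bits under the unfair daemon,
against $O(1)$ under the weakly fair one.

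\section{Conclusion}
\label{sec:conclusion}

For deterministic silent algorithms on networks of bounded degree, the
worst-case memory cost of dropping weak fairness from the distributed daemon
is constant when there is a root, and $\Theta(\log N)$ in anonymous networks
of size at most $N$. In the rooted case, a proof by rounds is all that a
designer has to supply. Termination under the unfair daemon and a bound on
moves then hold for the transformed algorithm, so a single mechanization of
Theorem~\ref{thm:rooted} would serve all such algorithms.

We do not know whether the round complexity can be preserved with the same
memory, or whether the term $\log\Delta$ is necessary. The cost of unfairness
with identifiers but no root, and for randomized algorithms, also remains
open.

\end{document}
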